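# Real Royal Road Functions Without Ties: Trading Crossover for Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storch and Wegener (2004) found functions on which a genetic algorithm with two individuals, the (2+1)GA, is exponentially faster than evolution strategies without crossover. We ask what remains of this advantage if no two points of $\{0,1\}^n$ have the same fitness and selection is arbitrary. The algorithms considered use unbiased operators, see fitness values but not genotypes, and have a register of additional bits. On every injective function, mutation alone simulates any such algorithm with $\mu$ individuals with polynomial overhead, given five more individuals and $O(\mu n)$ more bits. Conversely, for every constant $\mu$ we construct a random function, injective with overwhelming probability, which the (2+1)GA with uniform crossover optimizes in $O(n^2\log n)$ steps with probability $1-o(1)$. Every mutation-based algorithm with $\mu$ individuals and $o(n)$ bits needs $2^{\Omega(n)}$ steps on it with overwhelming probability. Thus, on injective functions and at constant population size, the crossover of two individuals is worth $\Theta(n)$ bits of memory.

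## 1 Introduction and History

Genetic algorithms (GAs) maximize functions $f:\{0,1\}^n\to\mathbb R$ by mutation, crossover, and selection. One of the oldest tasks of their theory is to say what crossover contributes that the other two operators cannot supply.

The royal road functions of Mitchell, Forrest, and Holland (1992) were meant to exhibit such a contribution, but turned out to be easy for hill climbers (Mitchell, Holland, and Forrest (1994)). Jansen and Wegener (2005) proved the first exponential gaps, for so-called real royal road functions and populations of linear size. Storch and Wegener (2004) reduced the population size to 2. Storch (2016) separated a (2+1)GA from all black-box algorithms that store one individual. Dang, Opris, and Sudholt (2024) and Opris (2025) obtained exponential gaps for several objectives, the former against elitist algorithms with arbitrary unbiased mutation.

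These lower bounds rely on a selection that favors fitter individuals, or on a population of size one. The unbiased black-box model of Lehre and Witt (2012) has neither restriction, and Doerr et al. (2011) proved polynomially bounded advantages of crossover in it. Brandenberger, Doron-Arad, and Mossel (2026) proved exponential bounds for arbitrary selection and small memory, in a different model where the operators are part of the problem.

The classical real royal road functions also have huge sets of equal fitness, whereas a generic function has no ties at all. Without ties, every algorithm can recognize duplicates, an ability that the GA of Storch and Wegener needs. This suggests a fair contest. The function is injective, and the competitor of the GA may use any unbiased mutation and any selection. Can crossover still be essential, and if so, why? We show that the answer depends on the memory of the competitor.

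Section 2 describes the algorithms. In Section 3 we prove that on injective functions mutation and memory can replace all unbiased operators (Theorem 2). Seven individuals and $O(n)$ bits replace the (2+1)GA with uniform crossover. The function that Storch and Wegener designed for this operator requires only $O(1)$ individuals and $O(\log n)$ bits once its ties are broken (Proposition 4). Section 4 therefore presents a new, random real royal road function, on which the unchanged (2+1)GA succeeds in $O(n^2\log n)$ steps with probability $1-o(1)$ (Theorem 7). Section 5 contains the main tool, a time–space bound for navigation in a randomly labelled hypercube (Theorem 10). In Section 6 we deduce a lower bound of $2^{\Omega(n/\mu^2)}$ steps for mutation-based algorithms with $\mu=o(\sqrt{n/\log n})$ individuals and $o(n/\mu)$ bits, where a parameter of the function is chosen according to $\mu$ (Theorem 12). For constant populations the memory bounds match (Corollary 13).

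Several ideas are borrowed. Parking one individual on a peak while the other follows a path is the idea of Storch and Wegener. Childs et al. (2003) observed that a hypercube with arbitrary vertex names can be traversed efficiently. Our walkers are a variant of the jumping automata of Cook and Rackoff (1980) and Poon (1993), and induction over the number of cooperating pebbles comes from that area. Replaying part of a computation from short hints is familiar from pebbling arguments (Dwork, Naor, and Wee (2005)).

## 2 The Steady-State (2+1)GA and Its Competitors

We write $\|x\|$ for the number of ones of $x$, $H$ for the Hamming distance, and $e_i$ for the $i$th unit vector. Logarithms written $\log$ are binary, and $n$ is sufficiently large. For the inequalities of Chernoff, Hoeffding, and Azuma see Motwani and Raghavan (1995).

The (2+1)GA of Storch and Wegener starts with two different random search points. In each step it takes, with probability $1/3$ each, the first individual, the second individual, or their child under uniform crossover. It then flips each bit of this string independently with probability $1/n$. An offspring that duplicates an individual is dropped. Otherwise the best two of the three points survive. A given one-bit mutation of a given individual has probability at least $1/(3en)$ in each step.

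An operator is *unbiased* if its output distribution commutes with the automorphisms of the hypercube, that is, with permuting positions and with adding a fixed string. The following scheme combines the model of Lehre and Witt (2012) with a memory restriction in the spirit of Droste, Jansen, and Wegener (2006).

> **$(\mu,S)$-algorithm**
>
> *Initialization:* All $\mu$ slots hold the same uniformly random search point. A register of $S$ bits is set to zero.
>
> *Search:* Depending on the register and the fitness values in the slots, choose an unbiased operator and a new register content. Apply the operator to the slots and evaluate the offspring.
>
> *Selection:* Depending on the register and all $\mu+1$ fitness values, choose a new register content, and either drop the offspring or store it in a slot.

All choices may be randomized and arbitrarily hard to compute. On injective functions the (2+1)GA is a $(2,O(1))$-algorithm.

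The algorithm is *mutation-based* if all its operators have the form "flip $r$ uniformly chosen bits of the individual in slot $i$". Every unary unbiased operator is a mixture of these. The model covers restarts, adaptive mutation rates, and non-elitist selection, where stored offspring count towards $\mu$. It does not cover rules that read genotypes or Hamming distances. With distances one could imitate uniform crossover by walking from one parent towards the other.

## 3 Replacing Crossover by Memory

Let $f$ be injective. Sorting the $n$ Hamming neighbors of $x$ by increasing fitness gives each of them a *rank* at $x$. Ranks are local names for the bit positions, and mutation can translate between the names used at adjacent points.

**Lemma 1.** *A mutation-based algorithm can perform each of the following tasks without error in $O(n^2\log n)$ expected steps, using $O(\log n)$ bits and at most two slots besides those for input and output.*

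(a) *Given $x$ and $q$, produce the neighbor of $x$ with rank $q$.*

(b) *Given $x$ and a neighbor of $x$, determine its rank.*

(c) *Given $x$, $x\oplus e_i$, and $x\oplus e_j$ with $i\ne j$, produce $x\oplus e_i\oplus e_j$. This task needs no extra slot.*

*Proof.* Let $z_1$ be the worst of $\lceil 2n\ln n\rceil$ random neighbors of $x$. Given $z_i$, draw as many new samples and let $z_{i+1}$ be the worst one that is better than $z_i$. Restart if there is none. A chain that reaches $z_n$ is the sorted list of all neighbors, and each attempt succeeds with probability at least $1-n\cdot n^{-2}$. Only $z_i$ and the current candidate for $z_{i+1}$ must be stored. This proves (a) and (b).

For (c), draw a neighbor of $x\oplus e_i$ and a neighbor of $x\oplus e_j$ until their values are equal and different from $f(x)$. This takes $n^2$ expected trials. □

**Theorem 2.** *For every $(\mu,S)$-algorithm there is a mutation-based $(\mu+5,\,S+O(\mu n))$-algorithm that simulates it exactly on every injective function, with $O(n^4\log n)$ expected steps per simulated step.*

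*Proof.* Let $\alpha_x(z)$ be the string whose $q$th bit tells whether $z$ differs from $x$ in the position that leads to the neighbor of rank $q$ at $x$. The map $\alpha_x$ is an automorphism of the hypercube. The simulator keeps the simulated individuals $x_1,\dots,x_\mu$ and a further individual $x$, the cursor. Its register holds the simulated register and the strings $\alpha_x(x_1),\dots,\alpha_x(x_\mu)$, which are initially zero.

The simulator applies the chosen operator to these strings. By unbiasedness the result is $\alpha_x(z)$ for a correctly distributed offspring $z$. It remains to move the cursor to $z$.

If bit $q$ of $\alpha_x(z)$ is one, produce the neighbor $y$ of rank $q$. For each $q'\neq q$, produce the neighbor $x\oplus e_j$ of rank $q'$, then $y\oplus e_j$, and then the rank $q''$ of this point at $y$. In every stored string, bit $q'$ becomes bit $q''$. Bit $q$ is negated and moves to the rank of $x$ at $y$. Now all strings are expressed by $\alpha_y$, and $y$ becomes the cursor.

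This move uses $O(n)$ calls of Lemma 1 and three slots besides $x$ and $y$. After at most $n$ moves the cursor equals $z$, and selection can be simulated. □

**Corollary 3.** *On injective functions, the (2+1)GA can be simulated with polynomial expected overhead by a mutation-based $(7,O(n))$-algorithm, and by a mutation-based $(O(n/\log n),O(\log n))$-algorithm.*

*Proof.* The first claim follows from Theorem 2. For the (2+1)GA the stored strings can be processed bit by bit. A slot can store $\lfloor\log n\rfloor$ bits as the rank of a neighbor of one fixed individual, and Lemma 1 reads and writes these bits. □

Much less memory suffices if the function supplies global names for the positions.

**Proposition 4.** *Let $f$ be injective, and suppose that the algorithm can read from $f(x)$ both $\|x\|$ and whether $x$ has the form $0^{n-t}1^t$. Then a mutation-based $(O(1),O(\log n))$-algorithm reaches any prescribed search point in polynomial expected time.*

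*Proof.* Let $v$ and $v'$ be neighbors with $\|v'\|=\|v\|+1$. By Lemma 1(c), $v'$ can follow in parallel whenever $v$ moves to a neighbor other than $v'$. Move $v$ down to $0^n$ and then up along the points $0^{n-t}1^t$, until the next point of this path is $v'$. The original points differ in position $n-t$.

Hence we can find the position of any one-bit mutation, and the change of $\|\cdot\|$ gives the new bit value. Accept exactly those mutations that lead towards the prescribed point. □

The values of the function $\mathrm R_n^{\mathrm u}$ of Storch and Wegener are integers that reveal both pieces of information. So its target region is easy to reach after any injective perturbation with values in $[0,1)$ has been added.

## 4 Real Royal Roads Without Ties for the (2+1)GA and Uniform Crossover

Proposition 4 shows what to avoid: a slope that leads from everywhere to a common path. We use exponentially many unrelated roads instead. The target consists of strings that satisfy unusually many equations of a hidden list. A road flips *both* bits of each violated equation it meets, which leaves that equation violated. A child of its two ends often inherits exactly *one* of the two flips.

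Let $\varepsilon>0$ be a sufficiently small absolute constant, and let $b$ be an integer with
$$16\log n\le b\le\varepsilon n .$$
Put $d:=n-b$ and $m:=\lfloor d/1000\rfloor$. A search point $(v,w)$ consists of a *key* $v\in\{0,1\}^d$ followed by a *tag* $w\in\{0,1\}^b$.

A *plan* $c$ is a list of $m$ equations $v_{a_j}\oplus v_{a'_j}=\theta_j$. In a random plan, all positions $a_j,a'_j\in\{1,\dots,d\}$ and all bits $\theta_j$ are independent and uniform. Let $Q_c(v)$ be the number of equations satisfied by $v$ minus the number violated.

The *road* of a key $u$ under $c$ starts at $u$ and processes the equations in order. If the current key violates equation $j$, this equation is *active*, and the road flips bit $a_j$ and then bit $a'_j$. With $L$ active equations we obtain keys $u=u_0,u_1,\dots,u_{2L}$. We need three properties.

**(P1)** In a random plan, the equations are active independently with probability $1/2$, independently of all positions. This holds because each $\theta_j$ is a fresh random bit. Hence $L$ is binomial, and given $L$ the road is a simple random walk.

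**(P2)** Processing one equation is an involution on the keys. Hence, for a fixed plan, each key lies on the roads of at most $2m$ other keys.

**(P3)** Call an equation *isolated* if each of its positions occurs only once in the plan. Call a plan *typical for $u$* if at most $0.016m$ equations are not isolated and $|L-m/2|\le0.01m$. A random plan is typical with probability $1-2^{-\Omega(n)}$. Indeed, each of the $2m$ positions repeats an earlier one with conditional probability at most $0.002$, and each repetition spoils at most two equations. Chernoff bounds give both conditions.

We make the following independent and uniform choices:

- a plan $c_w$ for each tag $w$;
- a *home tag* $h(u)$ and a *priority* $p(u)\in\{0,\dots,2^{4n}-1\}$ for each key $u$;
- a point $x^*\in\{0,1\}^n$.

The road of $u$ is its road under $c_{h(u)}$. The *region* $\Gamma_u$ consists of all points $(u,w)$ and all points $(u_t,h(u))$. For strings of length $\ell$, let $B(x,y)$ be the sum of $2^{\ell-i}$ over all $i$ with $x_i=y_i$. On $\Gamma_u$ define
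$$g_u(v,w):=2^bp(u)+\begin{cases}B(w,h(u))&\text{if }v=u,\\[2pt] 2^b-2+\dfrac{t}{2m+1}&\text{if }v\ne u\text{ and }t\text{ is the last index with }u_t=v.\end{cases}$$
The best point of $\Gamma_u$ is the *peak* $(u,h(u))$, and the other road points come next. Let $g(x):=\max\{g_u(x)\mid x\in\Gamma_u\}$.

The target $T$ is joined to the unique optimum $x^*$ by a final region $F$:
$$T:=\{(v,w)\mid Q_{c_w}(v)\ge0.4m\},\qquad F:=\{x^*\}\cup\{x^*_1\cdots x^*_j\,y_{j+1}\cdots y_n\mid y\in T,\ 0\le j\le n\}.$$
Our function is
$$\mathrm R_{n,b}(x):=\begin{cases}2^{5n}+B(x,x^*)&\text{if }x\in F,\\ g(x)&\text{otherwise.}\end{cases}$$

It is injective whenever all priorities differ, which has probability at least $1-2^{-2n}$. From now on probabilities include the choice of the function. A lower bound needs more than one function, since the values of a single known injective function reveal the genotypes.

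It is convenient to generate regions only when they are needed. A key is *discovered* when a point with this key is evaluated for the first time. In the *lazy run* of an algorithm, each key $u$ receives a fresh priority, a fresh home tag, and its own fresh plan $c(u)$ upon discovery. An evaluation of $x$ returns the maximum of $g_u(x)$ over the discovered keys $u$ with $x\in\Gamma_u$.

**Lemma 5.** *The first $N$ evaluations of any algorithm on $g$ can be coupled with its lazy run as follows. With probability at least $1-(N^2+Nn^2)2^{-b}$, the runs agree and $c(u)=c_{h(u)}$ for all discovered keys.*

*Proof.* Consider the *truncated run*, which uses the data defining $g$ but ignores the regions of undiscovered keys. Until two discovered keys have the same home tag, each new key brings a plan that has not been inspected. Up to then the truncated run is a lazy run. Such a collision has probability at most $N^22^{-b}$.

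The truncated run agrees with the run on $g$ unless it evaluates a point $(v,w)$ in the region of an undiscovered key $u$. Given the plans and the run so far, (P2) leaves at most $2m\le n^2$ candidates for $u$. Each has $h(u)=w$ with probability $2^{-b}$. □

In the lazy run of the (2+1)GA, a new *period* starts whenever a key is discovered whose priority exceeds all earlier ones.

**Lemma 6.** *Let a period start with the key $u$. Whatever happened before, the probability that the period lasts $Cn^2$ steps without creating a point $(v,h(u))$ with $Q_{c(u)}(v)\ge0.4m$ is $O(1/n)$. Here $C$ is a suitable constant.*

*Proof.* Equal priorities have negligible probability, and a larger priority ends the period. So we may pretend that all keys discovered later have smaller priority than $u$.

With probability $1-O(1/n)$ the plan is typical and $H(u,u_t)\ge2$ for all $t\ge2$. To see the latter, note that $H(u,u_t)\le1$ requires at least $(t-1)/2$ steps that repeat an earlier position. This has probability $1/d$ for $t=2$. For $3\le t\le2m$ its probability is at most
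$$2^t(t/d)^{(t-1)/2}\le(8t/d)\,0.008^{(t-3)/2},$$
and these bounds sum to $O(1/n)$. We now consider four phases.

*Phase 1: both individuals obtain the key $u$.* The first point with key $u$ enters the population. Each step creates a second one with probability at least $1/(3en)$. Unless a point with tag $h(u)$ is present or created, no comparison up to this creation depends on $h(u)$. Within $n^2$ steps such a point therefore occurs with probability $O(n^22^{-b})$. So with probability $1-O(1/n)$ we obtain, within $n^2$ steps, two individuals with key $u$ and tags different from $h(u)$. From then on only points of $\Gamma_u$ are accepted.

*Phase 2: the peak is found.* The phase ends with the first offspring in $\Gamma_u$ that has tag $h(u)$. The length of the common prefix of the better tag and $h(u)$ never decreases, and a one-bit mutation increases it. Both parents have key $u$, so the key of the offspring is a mutation of $u$ that is independent of its tag. Hence the phase ends in the peak with probability $1/(1+Z)$, where
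$$Z=\sum_{v\in\{u_1,\dots,u_{2L}\}}(n-1)^{-H(u,v)}\le\frac1{n-1}+\frac{2m}{(n-1)^2}=O(1/n).$$

*Phase 3: the other individual follows the road.* The peak stays in the population. A one-bit mutation of the peak enters the road, and each road point before the end has a better neighbor on the road.

Phases 2 and 3 need at most $b+2m\le n$ successes, each of probability at least $1/(3en)$ per step. By Chernoff bounds they take $O(n^2)$ steps with probability $1-2^{-\Omega(n)}$.

*Phase 4: crossover.* The population now consists of the peak and $(u_{2L},h(u))$, the two best points of $\Gamma_u$. At least $0.474m$ equations are isolated and inactive, and every child satisfies them. The isolated active equations are satisfied independently with probability $1/2$. Their total contribution to $Q_{c(u)}$ is thus nonnegative with probability at least $1/2$. The remaining equations contribute at least $-0.016m$. With constant probability, crossover is chosen and the subsequent mutation flips no bit. So each step succeeds with constant probability. □

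**Theorem 7.** *The (2+1)GA with uniform crossover optimizes $\mathrm R_{n,b}$ within $O(n^2\log n)$ steps with probability $1-O((\log n)/n)$.*

*Proof.* Let $K$ be the number of periods in the first $n^3$ evaluations of the lazy run. If ties are broken at random, the $i$th discovered key has a record priority with probability $1/i$, independently for different $i$. Hence
$$\mathrm E(2^K)\le\prod_{i\le n^3}(1+1/i)=n^3+1,$$
and $K\le4\log n$ with probability $1-O(1/n)$. By Lemmas 5 and 6, the run on $g$ creates a point of $T$ within $O(n^2\log n)$ steps with probability $1-O((\log n)/n)$.

The run on $\mathrm R_{n,b}$ agrees with the run on $g$ until it creates a point of $F\supseteq T$. If $x\in F\setminus\{x^*\}$, correcting the first bit where $x$ differs from $x^*$ yields another point of $F$. The common prefix of the best individual and $x^*$ never shrinks. So $O(n^2)$ further steps suffice with probability $1-2^{-\Omega(n)}$. □

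## 5 Navigation in a Randomly Labelled Hypercube

A mutation-based algorithm can follow a road. To reach the target, it has to take one step from many of the road's pairs while omitting the other. We first measure progress in this direction.

Steps $2j-1$ and $2j$ of the road of $u$ form a pair of positions. The pair is *clean* if each of its positions is flipped exactly once on the road. Clean pairs are disjoint. For a pair $P=(a,a')$ let $\chi_P(z):=(-1)^{z_a+z_{a'}}$, and let $\beta(z):=1-2\|z\|/d$. Define
$$\Phi_u(v):=\sum_{P\text{ clean}}\bigl(\beta(u\oplus v)^2-\chi_P(u\oplus v)\bigr),\qquad\Phi_u^*(v):=\max\{\Phi_u(v),m/10\}.$$

Thus $\Phi_u(v)$ is large if $u\oplus v$ splits more clean pairs than a random string of its weight would. A point of the road splits at most one clean pair, so $\Phi_u\le2$ on the road. Flipping one bit of $v$ changes $\Phi_u(v)$ by at most $2+4m/d\le3$.

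**Lemma 8.** *Fix $u$, its road, a key $v$, and a number $r$. Let $\eta$ be uniform among the strings of weight $r$. With $\kappa:=10^{-6}$, every $\Delta\ge3$ satisfies*
$$\mathrm{Prob}\bigl(\Phi_u(v\oplus\eta)>\Phi_u^*(v)+\Delta\bigr)\le e^{-\kappa\Delta}.$$

*Proof.* Complementing the argument does not change $\Phi_u$, so we may assume $1\le r\le d/2$. For two different positions,
$$\lambda:=\mathrm E(\chi_P(\eta))=1-\frac{4r(d-r)}{d(d-1)}\in\Bigl[-\frac1{d-1},\,1-\frac{2r}d\Bigr].$$
Since $\beta^2=1/d+d^{-2}\sum_{a\ne a'}\chi_{(a,a')}$, we obtain
$$\mathrm E(\Phi_u(v\oplus\eta))\le\lambda\Phi_u(v)+\frac{2m}d\le\Phi_u^*(v)-\frac{rm}{5d}+1 .$$
For $\lambda\ge0$ the last step uses $\Phi_u^*\ge m/10$. For $\lambda<0$ it uses $\Phi_u\ge-m$ and $rm/(5d)\le m/10\le\Phi_u^*$.

Reveal the $r$ ones of $\eta$ one at a time. Moving a one to another position changes $\Phi_u$ by at most 6, so the Doob martingale has differences bounded by 6. By Azuma's inequality the probability in question is at most
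$$\exp\Bigl(-\frac{(\Delta-1+rm/(5d))^2}{72r}\Bigr)\le\exp\Bigl(-\frac{(\Delta-1)m}{90d}\Bigr)\le e^{-\kappa\Delta}.\qquad\square$$

Next we describe a landscape whose roads are defined by local data. In the *labelled cube*, the sites $v\in\{0,1\}^d$ carry independent, identically distributed *marks*. A mark consists of a frame and a label, with all parts independent.

- The *frame* is a uniform bijection $\pi_v:\mathbb Z_d\to\{1,\dots,d\}$. *Port* $q$ of $v$ leads to $v\oplus e_{\pi_v(q)}$.
- The *label* consists of $p(v)$ and $h(v)$ as before, a binomial number $L(v)$ with parameters $m$ and $1/2$, and uniform *shifts* $\delta_v(w,t)\in\mathbb Z_d$ for all tags $w$ and $1\le t\le2m$.

The *$w$-walk* from $u$ starts with $u_0=u$ and $q_0=0$. It leaves $u_{t-1}$ through port $q_{t-1}+\delta_{u_{t-1}}(w,t)$ and arrives at $u_t$. Then $q_t$ is the port of $u_t$ that leads back. The road of $u$ consists of the first $2L(u)$ steps of its $h(u)$-walk, and $\Phi_u$ refers to this road.

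A *walker* has a state of $s$ bits and $k$ pebbles, which start on $0^d$. It makes $M\ge1$ steps, where step $\tau$ leads from time $\tau-1$ to time $\tau$. Its action in step $\tau$ is a function of $\tau$, its state, and the labels under its pebbles. The action consists of a new state, a source pebble, a pebble to be moved, and either a port or a radius $r\in\{0,\dots,d\}$.

If the source pebble lies on $v$, the moved pebble is put behind the chosen port of $v$, or it *jumps* to $v\oplus\zeta_\tau(r)$. Here $\zeta_\tau(r)$ has its ones at $\sigma_\tau(1),\dots,\sigma_\tau(r)$, and the *coins* $\sigma_0,\dots,\sigma_{M+1}$ are independent uniform permutations of the positions. The walker sees neither frames nor coins.

For the rest of this section let
$$k\le m/180,\qquad\Delta:=m/(60k),\qquad U:=d(M+k+1).$$

For a site $u$ and times $t\le t'$, the *window* $G(u,t,t')$ is the following graph. Its vertices are the sites on the road of $u$ and the sites occupied at times $t,\dots,t'$. Its edges are the steps of the road and, for each step $t<\tau\le t'$, the edge from the source site to the destination. The component of $u$ is the *anchor*.

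The other components have no contact with the road during the window, so they should not make much progress. The window has a *leap* if there are a site $v_0$ in the anchor, sites $v_1,v$ in one other component, and a string $\zeta=\zeta_\tau(r)$ with $\tau\in\{t,t'+1\}$ and $0\le r\le d$, such that
$$\Phi_u(v_0\oplus\zeta\oplus v_1\oplus v)>\Phi_u^*(v_0)+2\Delta .$$

Suppose that there is no leap, and that such sites $v_0,v_1$ are the ends of the edge of step $t$ or of step $t'+1$. Then
$$\Phi_u^*(v)\le\Phi_u^*(v_0)+3\Delta.\tag{1}$$
For a jump, take $\zeta=v_0\oplus v_1$. For a move through a port, take $r=0$ and use that one bit changes $\Phi_u$ by at most $3\le\Delta$.

**Lemma 9.** *The probability that $G(u,t,t')$ has a leap for some visited site $u$ and some $t\le t'$ is at most $2^sU^{4k+9}e^{-\kappa\Delta}$.*

*Proof.* Fix $t$, $t'$, and a value for the state at time $t$. There are at most $2^sU^2$ choices.

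The window is produced by a procedure that *reads* first the sites of the road, then the $k$ starting sites of the pebbles, and then the destination of each step. There are fewer than $U$ readings. They are determined by the $k+1$ starting sites, the coins, and the marks read. Different components influence each other only through labels. The procedure is therefore unaffected if each component is moved, with its marks, into its own copy of the cube and translated there.

A *shape* is any execution of this procedure, from arbitrary starting sites, in which each component lies in its own copy of the cube. It records the coins $\sigma_t,\dots,\sigma_{t'+1}$ and the sequence of sites read with their marks, up to a translation in each copy. Its *weight* is the probability of its coins times the product of the probabilities of its marks, with one factor for each distinct site. Whether a window has a leap depends only on its shape. We prove three claims.

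*Claim 1. A given shape occurs in the run, for some visited $u$, with probability at most $U^{2(k+1)}$ times its weight.*

The coins must take the prescribed values, so we condition on all coins. Reveal marks one at a time, first along the whole run and then along the roads of all visited sites. At most $U$ sites are revealed, and each is determined before its mark is seen.

For each component of the shape, guess which of its sites is revealed first and the index of this revelation. There are at most $U^{2(k+1)}$ guesses. For a fixed guess, the position of each component is determined before any of its marks is revealed. The guess can be right only if the components are placed disjointly and each of their sites, when first revealed, shows the prescribed mark. Each such test concerns a fresh mark. All tests are therefore passed with probability at most the product of the mark probabilities.

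*Claim 2. The total weight of all shapes is at most $U^{2k}$.*

Replay the procedure, letting each of the $k+1$ starting sites open a piece with its own coordinates. When a reading hits a site already read in another piece, the two pieces merge. This happens at most $k$ times. A *hint* lists, for each merge, the indices of the two readings that coincide. There are at most $U^{2k}$ hints.

Given the coins and the hint, the replay always knows whether a site is new. Within a piece this follows from the coordinates, and between pieces from the hint, which also aligns their coordinates. Give each new site an independent random mark. This experiment produces each shape having these coins and this hint with probability equal to the product of its mark probabilities. So these products sum to at most 1. Summing over hints and averaging over coins proves the claim.

*Claim 3. The shapes with a leap carry at most a fraction $2U^4e^{-\kappa\Delta}$ of the total weight.*

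Fix the indices of the readings of $v_0,v_1,v$ and the pair $(\tau,r)$. There are at most $U^4$ choices. Consider the shapes where $v_0$ lies in the anchor and $v_1,v$ lie in a common component $D$ other than the anchor. Choose one with probability proportional to its weight.

Let $\rho$ be a permutation of the positions. Apply $\rho$ to the sites of $D$, to their frames, and to the coins of the steps taken inside $D$, keeping all labels. The walker sees the same labels as before, so the result is again one of these shapes. It has the same weight, the same anchor, and the same coin $\sigma_\tau$. We can also change $\sigma_\tau$ freely, since it is not used inside the window.

Consequently, given the anchor with $v_0$ and given $\|v_1\oplus v\|$, the strings $\zeta$ and $v_1\oplus v$ are independent and uniform among the strings of their weights. Two applications of Lemma 8 bound the probability of the leap inequality by $2e^{-\kappa\Delta}$.

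Multiplying all bounds gives $2^{s+1}U^{4k+8}e^{-\kappa\Delta}$, which proves the lemma. □

**Theorem 10.** *For $k\le m/180$, the probability that a walker with $k$ pebbles and $s$ bits visits, within $M$ steps, sites $u$ and $v$ with $\Phi_u(v)>m/5$ is at most*
$$2^s\,\bigl(d(M+k+1)\bigr)^{4k+9}\,e^{-\kappa m/(60k)}.$$

*Proof.* By Lemma 9 we may assume that there is no leap. Fix a visited site $u$. We prove the following statement by induction on $j$.

> If the anchor of $G(u,t,t')$ contains at most $j$ pebbles at each of the times $t,\dots,t'$, then $\Phi_u^*\le\gamma_j:=m/10+6j\Delta$ on this anchor.

For $j=0$ the anchor is the road, where $\Phi_u^*=m/10$. Let $j\ge1$. The assumption on the pebbles is inherited by every shorter window, because its anchor is a subset of the given one.

*Case 1. The site $v$ of the anchor is occupied at time $t'$.* We show that $\Phi_u^*(v)\le\gamma_{j-1}+3\Delta$. Let $t_1\in[t,t']$ be maximal such that $v$ lies in the anchor of $G(u,t_1,t')$. If $t_1=t'$, then $v$ lies on the road.

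Otherwise $v$ lies in a component $D$ of $G(u,t_1+1,t')$ different from the anchor $A$ of this window. The edge of step $t_1+1$ joins some $v_0\in A$ to some $v_1\in D$. Tracing the pebble on $v$ back through its sources shows that $D$ contains a pebble at each of the times $t_1+1,\dots,t'$. Both $A$ and $D$ belong to the original anchor, so $A$ contains at most $j-1$ pebbles at these times. By induction $\Phi_u^*(v_0)\le\gamma_{j-1}$, and (1) gives the bound.

*Case 2. The site $v$ of the anchor is arbitrary.* Let $t_2\in[t,t']$ be minimal such that $v$ lies in the anchor of $G(u,t,t_2)$. If $t_2=t$, then $v$ lies on the road. If $v$ is occupied at time $t_2$, Case 1 applies.

Otherwise $v$ lies in a component $D$ of $G(u,t,t_2-1)$ different from its anchor $A$. The edge of step $t_2$ joins some $v_0\in A$ to $D$. As an end of this edge, $v_0$ is occupied at time $t_2-1$ or at time $t_2$. Case 1, for the window ending at that time, gives $\Phi_u^*(v_0)\le\gamma_{j-1}+3\Delta$. By (1), $\Phi_u^*(v)\le\gamma_j$.

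This completes the induction. All pebbles start on the same site and $u$ is visited, so $G(u,0,M)$ is connected. Hence $\Phi_u\le\gamma_k=m/5$ on all visited sites. □

## 6 The Lower Bound for Mutation-Based Algorithms

We first show that the optimum is hardly ever found without a large value of $\Phi$. This step does not use the memory restriction.

**Lemma 11.** *Let $N\le2^{b/4}$. The probability that an algorithm optimizes $\mathrm R_{n,b}$ within $N$ evaluations is at most $O(2^{-b/2})$ plus the probability that its lazy run discovers, within $N$ evaluations, keys $u,v$ with $\Phi_u(v)>m/5$.*

*Proof.* It suffices to bound the probability that the run on $g$ creates a point of $F$. This run is independent of $x^*$. With probability at least $1-N2^{-b}$, none of its points agrees with $x^*$ in the first $b$ bits.

Every other point $(v,w)\in F$ differs from a point of $T$ only in the first $b$ bits of the key. For small $\varepsilon$, all $2^b$ plans have at most $0.016m$ non-isolated equations with probability at least $1-2^{-b}$. In this case at most $b+0.016m$ equations involve those bits, and
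$$Q_{c_w}(v)\ge0.4m-2(b+0.016m)\ge0.3m.\tag{2}$$

We pass to the truncated and lazy runs of Lemma 5 at a cost of $O(2^{-b/2})$. Suppose that $(v,w)$ is evaluated while $w$ is not the home tag of a discovered key. Then $c_w$ has not been inspected, so $Q_{c_w}(v)$ is a sum of $m$ independent random signs. Hence (2) has probability $2^{-\Omega(n)}$.

It remains to bound $Q_{c(u)}(v)$ for discovered keys $u,v$ of the lazy run. Condition on this run, on the roads, and on which equations are active. By (P1), the position pairs of the inactive equations of $c(u)$ are still independent and uniform. Let $P_j$ be the pair of equation $j$, and let $y_j$ be the current key of the road when this equation is processed. Equation $j$ contributes $\chi_{P_j}(y_j\oplus v)$ to $Q_{c(u)}(v)$ if it is inactive, and $-\chi_{P_j}(y_j\oplus v)$ if it is active.

Write $\beta:=\beta(u\oplus v)$. Since $H(u,y_j)\le2m$, an inactive equation has expected contribution $\beta(y_j\oplus v)^2\le\beta^2+0.008$. By Hoeffding's inequality, with probability $1-2^{-\Omega(n)}$ the inactive equations contribute at most $(m-L)\beta^2+0.018m$.

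Let $L'$ be the number of clean pairs. For a typical plan we have $L-L'\le0.016m$ and $m-L\le L'+0.036m$. An active equation with a clean pair $P$ contributes $-\chi_P(u\oplus v)$, and any other active equation contributes at most 1. Altogether,
$$Q_{c(u)}(v)\le\Phi_u(v)+0.07m .$$
So (2) implies $\Phi_u(v)>m/5$. The exceptional probabilities of order $2^{-\Omega(n)}$ arise $O(N^2)$ times, and for small $\varepsilon$ their sum is $O(2^{-b/2})$. □

**Theorem 12.** *There is an absolute constant $\varepsilon>0$ with the following property. If $n$ is large, $b\ge16\log n$, and*
$$\mu^2b+\mu S\le\varepsilon n,$$
*then every mutation-based $(\mu,S)$-algorithm optimizes $\mathrm R_{n,b}$ within $2^{b/4}$ evaluations with probability at most $2^{-b/4}$.*

*Proof.* Let $N:=\lfloor2^{b/4}\rfloor$, and define $g'$ like $g$, but with the roads of the labelled cube.

The proof of Lemma 5 also couples the run on $g'$ with the lazy run so that the roads of discovered keys agree. A new home tag brings fresh shifts, and hence a road distributed as in (P1). Moreover, a $w$-walk can be run backwards from $(t,u_t,q_t)$. So each key lies on the $w$-walks of at most $2md\le n^2$ other keys, and these walks do not depend on home tags. By Lemma 11, it suffices to bound the probability that the run on $g'$ discovers $u,v$ with $\Phi_u(v)>m/5$.

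If all priorities differ, a walker can simulate this run. For each slot it keeps one pebble on the key, and one on the key $u$ that attains the maximum in the definition of $g'$. Its state holds the register and, for each slot, the tag and the value of $g_u-2^bp(u)$. Thus it knows the exact fitness values. A mutation is split at random between tag and key, and its part in the key is a jump. The initial key is obtained by a jump of binomial radius.

To evaluate $(v,w)$, the walker considers the region $\Gamma_v$. In addition, for each $t\le2m$ and each port $q$, it runs the $w$-walk backwards from $(u_t,q_t)=(v,q)$. In one backward step it passes through port $q_t$ to $u_{t-1}$. It finds the port leading to $u_t$ by trying all ports and comparing priorities, and subtracts the shift to obtain $q_{t-1}$. The point $(v,w)$ has index $t$ on the road in $\Gamma_{u_0}$ exactly if
$$q_0=0,\qquad h(u_0)=w,\qquad t\le2L(u_0).$$
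One evaluation takes $O(n^4)$ steps and five further pebbles.

By averaging, we can fix the random choices of this walker other than its coins. It visits every discovered key and has parameters
$$k=2\mu+5,\qquad s=S+O(\mu b),\qquad M=O(n^4N).$$
In particular $k\le m/180$ and $\log U=O(b)$. Theorem 10 bounds the probability in question by
$$2^{O(S+\mu b)-\Omega(n/\mu)},$$
with absolute constants. Since $b\le S+\mu b\le\varepsilon n/\mu$, this is at most $2^{-b}$ for small $\varepsilon$. The total success probability is $O(2^{-b/2})$, which is at most $2^{-b/4}$ for large $n$. □

For $\mu=o(\sqrt{n/\log n})$ and $S\le\varepsilon n/(2\mu)$ we may choose $b=\lfloor\varepsilon n/(2\mu^2)\rfloor$. The lower bound is then $2^{\Omega(n/\mu^2)}$. It is superpolynomial in this whole range, and $2^{\Omega(n)}$ for constant $\mu$.

Finally we combine both directions. Say that $(\mu,S)$ *replaces crossover* if there are a mutation-based $(\mu,S)$-algorithm and a polynomial $q$ with the following property. For every injective function and every $N$, its success probability within $q(n)N$ evaluations is at least half that of the (2+1)GA with uniform crossover within $N$ evaluations.

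**Corollary 13.** *If $(\mu,S)$ replaces crossover, then $\mu^2\log n+\mu S=\Omega(n)$. For every constant $\mu\ge7$, the number of bits needed to replace crossover is $\Theta(n)$. With a register of $O(\log n)$ bits, $\Omega(\sqrt{n/\log n})$ individuals are necessary and $O(n/\log n)$ are sufficient.*

*Proof.* The expected overhead in Corollary 3 is polynomial conditional on any course of the simulated run. So sufficiency follows from Markov's inequality.

For necessity, choose $b=\Theta(\log n)$ with $b\ge16\log n$ and $2^{b/4}\ge q(n)n^3$. By Theorem 7, the replacing algorithm optimizes $\mathrm R_{n,b}$ within $2^{b/4}$ evaluations with probability at least $1/2-o(1)$. Theorem 12 then forces $\mu^2b+\mu S>\varepsilon n$. □

## Conclusions

For injective functions, unbiased operators, and arbitrary selection, limited memory is the only reason why crossover can be essential. Uniform crossover acts directly on the set of positions where two individuals differ. A mutation-based algorithm can store this set in $O(n)$ bits and translate it from point to point. With a constant population and $o(n)$ bits it can be exponentially slower than the (2+1)GA, whatever its selection rule.

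Our functions are artificial and have exponentially long descriptions. Theorem 7 bounds a success probability and not the expected optimization time, and one-point crossover is not covered because it is biased. The main question left open is how many individuals replace crossover when the register is logarithmic. The answer lies between the orders $\sqrt{n/\log n}$ and $n/\log n$.
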